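# How Much Can Auxiliary Information Improve Large Covariance Matrix Estimation? A Square-Root Law for Sparse Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far auxiliary data of a given size can reduce the minimax error of sparse covariance estimation. The sample consists of $T\ge\log N$ independent Gaussian vectors of large dimension $N$. The covariance matrix is well conditioned, and its rows lie in a weak $\ell_q$ ball of radius $c_0\ge1$, with $0<q<1$. The auxiliary data may depend on this matrix and on the sample in any way, but contain at most $k\log_2N$ bits per variable, the size of a network with $k$ links per node. Let $\lambda_k=\min\{\sqrt{\log N/T},(c_0/k)^{1/q}\}$ and $d_k=c_0\lambda_k^{-q}$. If $d_k^2/k\le N^{1-\delta}$ for a fixed $\delta>0$, the smallest attainable operator-norm risk is of order $\min\{1,c_0\lambda_k^{1-q}/\sqrt k\}$. A network designed from the true matrix attains this rate. By contrast, if $d_k^2\le N^{1-\delta}$, even the exact values of the $k$ largest correlations in every row leave a risk of order $\min\{1,c_0\lambda_k^{1-q}\}$. The results extend to exactly sparse matrices when $k$ is at most a small multiple of the row sparsity.

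**Keywords:** Auxiliary information; network; large covariance matrix; minimax lower bound; sparsification.

**JEL Classification:** C13, C55, C58

## 1 Introduction

The accuracy with which a sparse covariance matrix can be learned from a sample is well understood. Let $\boldsymbol X_1,\dots,\boldsymbol X_T$ be independent Gaussian vectors recording the returns of $N$ assets, and let each row of their covariance matrix $\boldsymbol\Sigma$ lie in an $\ell_q$ ball of radius $c_0$. Thresholding has operator-norm error of order $c_0(\log N/T)^{(1-q)/2}$ (Bickel and Levina (2008a)). In high dimensions no function of the sample has a better rate (Cai and Zhou (2012)).

Further progress must therefore come from other data or from stronger assumptions. Ge et al. (2024) use networks built from news, analyst coverage and industry membership. Their Network Guided Thresholding estimator is told where the large correlations are, and their Network Guided Banding estimator is told the $k$ closest neighbors of each asset. They prove upper bounds for both. This leaves two questions. How much can a network with $k$ links per asset be worth? And are the largest correlations the best thing for it to describe?

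In this paper we answer both questions for Gaussian samples with well-conditioned covariance matrices. We optimize over the auxiliary dataset as well as the estimator, and restrict only the size of the dataset, to $k\log_2N$ bits per asset. Write
$$
\tau=\sqrt{\frac{\log N}{T}},\qquad \lambda_k=\min\Big\{\tau,\Big(\frac{c_0}{k}\Big)^{1/q}\Big\},\qquad d_k=c_0\lambda_k^{-q},\qquad \psi_k=\frac{d_k\lambda_k}{\sqrt k},\tag{1}
$$
with $\lambda_k=\tau$ when $q=0$. Thus $d_k$ bounds the number of entries per row above $\lambda_k$, and $\psi_1$ is the thresholding rate. The statements below concern large $N$, with $c_0\ge1$ and $\tau\le1$. When $q=0$, they also require $k$ to be at most a small multiple of $c_0$.

The first result is a lower bound. If $d_k^2/k\le N^{1-\delta}$, every dataset of this size and every estimator leave a worst-case error of order at least $\min\{1,\psi_k\}$. For $k\le c_0\tau^{-q}$, the quantity $\psi_k$ is the thresholding rate divided by $\sqrt k$. The bound holds even if the dataset is prepared by someone who has seen both $\boldsymbol\Sigma$ and the sample.

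The second result is that a network attains the bound. For $k\le c_0\tau^{-q}$ it can be taken to list at most $k$ truly correlated partners of each asset, together with the signs of the correlations. The estimator soft-thresholds the sample covariance matrix and adds a fixed multiple of the signed adjacency matrix. Up to constants, no other format makes better use of the same number of bits.

The third result concerns the type of information used by Ge et al. (2024). Suppose that the $k$ largest correlations of every asset are revealed with their exact values. If $d_k^2\le N^{1-\delta}$, the minimax risk is of order $\min\{1,\sqrt k\,\psi_k\}$. When $\sqrt k\,\psi_k\le1$, the best use of such lists can therefore be improved by a factor of order $\sqrt k$ by choosing other links, and by no larger factor with any dataset of the stated size. We also show that this gain has no counterpart in the row-sum and Frobenius norms.

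**Literature Review:** The closest statistical result is the lower bound of Cai and Zhou (2012), who allow no auxiliary data. Our case $k=1$ has their rate, and we borrow their idea of hiding small entries at random locations in an off-diagonal block. Rigollet and Tsybakov (2012) discuss the row-sum and Frobenius norms. Bickel and Levina (2008b), Cai et al. (2010), Levina and Vershynin (2012), Chen et al. (2012), Fan et al. (2016) and Bien (2019) exploit a known ordering, mask, partition or graph. Each of these works fixes the form of the outside information in advance.

Describing an object to a receiver who holds correlated observations is the problem of Wyner and Ziv (1976), and ours is a minimax version with operator-norm distortion. Bit constraints also arise in distributed covariance estimation, as in Tan and Han (2026). There they limit access to the sample, whereas here the whole sample is available and the bits come in addition.

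The square root itself is familiar from matrix and graph sparsification (Achlioptas and McSherry (2007), Batson et al. (2012)). Carlson et al. (2019) proved that sparsifiers are optimal among all data structures for approximating a graph. Their setting has no sample, and their hard instances are graphs of degree about $k$. Rescaled to our problem with $k\ll d_k$, such graphs have entries far above $\tau$, which the sample reveals. The main new step here is a family of matrices that is equally hard to describe although its entries are too small to detect. Our upper bound applies the discrepancy theorem of Kyng et al. (2020), which builds on Marcus et al. (2015), to the bias of thresholding.

Section 2 defines the covariance class and the auxiliary datasets. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The symbols $I$, $J$ and $\circ$ denote the identity matrix, the matrix of ones and the entrywise product, and $[n]=\{1,\dots,n\}$. The extreme eigenvalues of a matrix are $\rho_{\min}$ and $\rho_{\max}$. Scalar functions act on matrices entrywise. The letter $A$ is a positive constant that may change between appearances. It depends only on $q$ and $\delta$, as do the constants in $\asymp$.

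## 2 Model Setup

Let $\boldsymbol X=(\boldsymbol X_1,\dots,\boldsymbol X_T)$ be independent draws from $N(\boldsymbol0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=[\sigma_{ij}]_{N\times N}$, and let $S=T^{-1}\sum_t\boldsymbol X_t\boldsymbol X_t^\intercal$. This also covers Gaussian idiosyncratic errors that are independent of $K$ observed factors, because the least squares residuals can be rotated into $T-K-1$ such draws.

### 2.1 Sparse Covariance Matrices

For $0\le q<1$, define
$$
\mathcal U(q,c_0)=\Big\{\boldsymbol\Sigma:\ \tfrac12\le\rho_{\min}(\boldsymbol\Sigma)\le\rho_{\max}(\boldsymbol\Sigma)\le2,\quad \#\{j\ne i:|\sigma_{ij}|>x\}\le c_0x^{-q}\ \text{ for all } i \text{ and } x>0\Big\}.
$$
Integrating the counting condition gives
$$
\sum_{j\ne i}\min\{|\sigma_{ij}|,x\}\le\frac{c_0x^{1-q}}{1-q}.\tag{2}
$$

The condition $\sum_j|\sigma_{ij}|^q\le c_0$ of Bickel and Levina (2008a) implies the counting condition. The banding class $\mathcal U_2$ of Ge et al. (2024) requires the absolute correlations beyond the $j$ largest in a row to sum to less than $b_0j^{-\alpha}$. Under our eigenvalue bounds, this is equivalent up to constants to the counting condition with $q=1/(1+\alpha)$ and $c_0\asymp b_0^q$. Indeed, it bounds the $2j$-th largest correlation by $b_0j^{-\alpha-1}$, and the converse follows by summation.

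### 2.2 Auxiliary Datasets of a Given Size

An *auxiliary dataset of size $k$* is a random element $W$ with values in a fixed set of at most $N^{kN}$ elements. Its conditional distribution given $(\boldsymbol\Sigma,\boldsymbol X)$ is arbitrary.

An industry classification has size 1, whatever the number of industries. An unweighted network with at most $k$ links per asset has size $k$. Attaching integer weights bounded by a fixed power of $N$, such as co-mention counts, multiplies the size by a constant. We study
$$
\mathcal R(k)=\inf_{W\text{ of size }k}\ \inf_{\widetilde{\boldsymbol\Sigma}}\ \sup_{\boldsymbol\Sigma\in\mathcal U(q,c_0)}E\big\|\widetilde{\boldsymbol\Sigma}(\boldsymbol X,W)-\boldsymbol\Sigma\big\|.\tag{3}
$$

### 2.3 Lists of the Largest Correlations

For comparison, suppose that the statistician receives all the variances and, for each asset, the locations and exact values of its $k$ off-diagonal correlations of largest absolute value. Ties are broken by index. Let $\mathcal R^{\rm top}(k)$ be the minimax operator-norm risk over $\mathcal U(q,c_0)$ given these lists and the sample.

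The lists determine the neighbor sets used by Network Guided Banding with $k$ neighbors. They also determine the Location Indicator Matrix of Network Guided Thresholding whenever it has at most $k$ ones per row. They are therefore an error-free and more generous version of the input to both methods.

## 3 Main Results

**Assumption 1.** *(a) The observations are independent $N(\boldsymbol0,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma\in\mathcal U(q,c_0)$, where $0\le q<1$, $c_0\ge1$, $N\ge3$ and $T\ge\log N$.*

*(b) The size $k$ is an integer with $1\le k\le N$. If $q=0$, then $k\le c_0$.*

**Assumption 2.** *Fix $\delta\in(0,1)$ and let $\kappa=\lceil256/\delta\rceil$.*

*(a) $d_k^2/k\le N^{1-\delta}$.*

*(b) If $q=0$, then $k\le c_0/(400\kappa)$.*

*(c) $N$ is large enough that $N^{\delta/2}\ge\max\{\kappa,e^{16}\}$.*

**Remark:** Assumption 1 gives $d_k=\max\{c_0\tau^{-q},k\}\ge k$. Assumption 2 is used only for lower bounds, and we have not optimized its constants. Some version of condition (a) is necessary: when $\lambda_k=\tau$ and $d_k^2/k\ge N$, the rate $\sqrt{N/T}$ of the sample covariance matrix is faster than $\psi_k$. Condition (b) keeps the dataset too small to list all the nonzero entries.

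### 3.1 A Lower Bound for Arbitrary Auxiliary Information

**Theorem 1.** *Under Assumptions 1 and 2, for every auxiliary dataset $W$ of size $k$ and every estimator $\widetilde{\boldsymbol\Sigma}$,*
$$
\sup_{\boldsymbol\Sigma\in\mathcal U(q,c_0)}P\Big(\big\|\widetilde{\boldsymbol\Sigma}(\boldsymbol X,W)-\boldsymbol\Sigma\big\|>A^{-1}\min\{1,\psi_k\}\Big)\ge1-2N^{-kN}.
$$
*The same holds with right-hand side $1/3$ if $W$ takes arbitrary values but its conditional mutual information with $\boldsymbol\Sigma$, given $\boldsymbol X$, is at most $kN\log N$ under every prior on $\mathcal U(q,c_0)$.*

**Remark:** In the matrices that prove the theorem, each asset in one part of the market is attached to about $k$ hidden groups in another part. It is weakly correlated with about $d_k/k$ randomly chosen members of each group. The groups are so large that the sample says little about which ones were chosen. Yet an estimator with error much below $\psi_k$ must identify half of the choices, and this takes order $k\log N$ bits per asset.

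These matrices have unit diagonal, off-diagonal entries of size at most $\lambda_k$, and $\sum_{j\ne i}|\sigma_{ij}|^q\le c_0$. The bound therefore applies also to the class $\mathcal U_1(q,c_0,c_1,1)$ of Ge et al. (2024), for every $c_1\ge1$ and observation level $l\in[\lambda_k,1)$. It applies even if the true Location Indicator Matrix is supplied free of charge, since that matrix equals $I$ throughout the family.

### 3.2 A Network That Attains the Bound

Let $s_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ be soft thresholding. From now on $\lambda=A_1\tau$, where $A_1\ge2$ is a sufficiently large absolute constant.

**Theorem 2.** *Suppose that Assumption 1 holds and $\psi_k\le1$. To each $\boldsymbol\Sigma\in\mathcal U(q,c_0)$ one can assign a symmetric integer matrix $W$, not depending on the sample and with at most $k$ nonzero off-diagonal entries per row, such that the following hold.*

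*(i) If $k\le c_0\tau^{-q}$, then $W_{ii}=0$, $W_{ij}\in\{0,\operatorname{sgn}\sigma_{ij}\}$, and*
$$
E\big\|s_\lambda(S)+\eta W-\boldsymbol\Sigma\big\|\le A\psi_k,\qquad\text{where }\ \eta=\frac{10\lambda d_k}{(1-q)k}.
$$

*(ii) If $k>c_0\tau^{-q}$, then $|W_{ij}|\le3N^{1/q}$ and $\|\eta W-\boldsymbol\Sigma\|\le A\psi_k$, where $\eta=\{10/(1-q)\}^{1/q}\lambda_k$.*

**Remark:** When $k$ is much smaller than $d_k$, the correction $\eta$ in part (i) far exceeds the sampling error of any entry. Each link compensates for the bias of about $d_k/k$ entries. The estimator sacrifices accuracy on the links in order to gain accuracy for all portfolios at once. The network is chosen with knowledge of $\boldsymbol\Sigma$, so the theorem shows that the lower bound is attainable. It does not assert that an existing data source attains it.

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal R(k)\asymp\min\{1,\psi_k\}$, where*
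$$
\psi_k=\begin{cases}\dfrac{c_0}{\sqrt k}\Big(\dfrac{\log N}{T}\Big)^{(1-q)/2},& k\le c_0\tau^{-q},\\[2ex] c_0^{1/q}\,k^{1/2-1/q},&k>c_0\tau^{-q}.\end{cases}
$$

**Remark:** Under these assumptions, a fixed number of industry classifications or bounded-degree unweighted networks cannot change the thresholding rate over $\mathcal U(q,c_0)$. Faster rates obtained with such data reflect a smaller parameter space, such as the block-diagonal model of Fan et al. (2016). The elbow at $k=c_0\tau^{-q}$ marks the size beyond which the optimal rate no longer needs the sample.

### 3.3 The Cost of Describing the Largest Correlations

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $d_k^2\le N^{1-\delta}$. Then*
$$
\mathcal R^{\rm top}(k)\asymp\min\{1,d_k\lambda_k\}.
$$
*If also $d_k\lambda_k\le1$, then $\mathcal R^{\rm top}(k)\asymp\sqrt k\,\mathcal R(k)$.*

**Remark:** We compare with Ge et al. (2024), taking $c_0$ fixed, $q>0$, and $N$ large enough relative to $T$ for the growth conditions to hold.

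For Network Guided Banding they choose $k\asymp\tau^{-q}$, where $q=1/(1+\alpha)$. With symmetric neighbor sets they obtain the rate $(\log N/T)^{\alpha/(2\alpha+2)}$. By Theorem 3, no estimator using those $k$ neighbors has a better rate, although thresholding attains it without a network. By Corollary 1, the best network with equally many links gives exactly the rate $(\log N/T)^{(2\alpha+1)/(4\alpha+4)}$.

For Network Guided Thresholding, their Equation 15 gives the rate $\tau$ with a perfect network of bounded degree. This requires all unlinked correlations to be of order at most $\tau^{1/(1-q)}$. Over the whole class, the rate $\tau$ needs lists of the largest correlations whose length is of order $\tau^{-q/(1-q)}$. For the best auxiliary dataset, a size of order $\tau^{-2q/(2-q)}$ is necessary and sufficient.

### 3.4 Other Norms

Define $\mathcal R_\infty(k)$ and $\mathcal R_F(k)$ as in (3), with the norms $\|\cdot\|_\infty$ and $N^{-1/2}\|\cdot\|_F$.

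**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $d_k\lambda_k^2\le1$. Then*
$$
\mathcal R_\infty(k)\asymp d_k\lambda_k,\qquad \mathcal R_F(k)\asymp\sqrt{d_k}\,\lambda_k.
$$
*When $k\le c_0\tau^{-q}$, both rates are attained by $s_\lambda(S)$ without auxiliary data.*

**Remark:** As $k$ grows from 1 to $c_0\tau^{-q}$, these two rates stay fixed while $\psi_k$ moves from the first to the second. An argument that bounds the operator norm by absolute row sums, as the proofs in Ge et al. (2024) do, therefore cannot reveal the $\sqrt k$ gain.

## 4 Conclusion

For well-conditioned sparse Gaussian models satisfying our growth conditions, the value of auxiliary information is determined by its size. Until $k$ reaches the effective row sparsity, $k\log_2N$ bits per asset divide the operator-norm rate of thresholding by $\sqrt k$. A signed network delivers the whole gain, whereas lists of the $k$ largest correlations deliver none of it.

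The lower bounds apply to any wider model that contains independent Gaussian samples. We have not extended the upper bounds to dependent or non-Gaussian data. We have also not determined the rate outside Assumption 2, in particular when $q=0$ and $k$ is comparable to $c_0$.

# Appendices

## A Proofs

### A.1 Proof of Theorem 1

All our lower bounds follow from the next proposition, which involves no auxiliary data. It makes the success probability of one estimator small enough to allow a union bound over all values of $W$.

**Proposition 1.** *Let $m,r\ge1$ be integers, let $\omega\ge e^{16}$ satisfy $mr^2\omega\le N$, and let*
$$
0<a\le\frac1{408}\min\Big\{\sqrt{\frac{\log\omega}{T}},\ \frac1{r\sqrt m}\Big\}.\tag{4}
$$
*There are disjoint sets $U,V\subset[N]$, each of size $n\ge N/4$, and a finitely supported prior on correlation matrices with the following properties.*

*(i) Every $\boldsymbol\Sigma$ in the support satisfies $\|\boldsymbol\Sigma-I\|\le1/4$. Its off-diagonal entries lie in $\{0,\pm a\}$ and vanish outside $U\times V$ and $V\times U$. At most $200mr$ of them are nonzero in any row.*

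*(ii) Under the joint law of $(\boldsymbol\Sigma,\boldsymbol X)$, every possibly randomized estimator satisfies*
$$
P\Big(\|\widetilde{\boldsymbol\Sigma}(\boldsymbol X)-\boldsymbol\Sigma\|\le\frac{ar\sqrt m}{6}\Big)\le2\omega^{-mN/64}.
$$

*(iii) If $r=1$, the same bound holds for each of the events $\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\infty\le am/4$ and $N^{-1/2}\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F\le a\sqrt m/6$.*

We use the following form of the Grothendieck–Pietsch factorization theorem, which Le et al. (2017, Section 3) also use to prune random matrices.

**Fact 1.** *Let a real matrix have rows $y_1,\dots,y_n$, and let $0<\theta<1$. One can delete at most $\theta n$ rows so that the remaining matrix has operator norm at most $2(\theta n)^{-1/2}\sup_{\|v\|\le1}\sum_i|\langle y_i,v\rangle|$.*

***Proof of Proposition 1.*** *Step 1: hidden groups.* Put
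$$
\nu=mr,\qquad h=\lceil r\omega^{1/4}\rceil,\qquad G=\Big\lfloor\frac N{2\nu h}\Big\rfloor,\qquad n=\nu hG.
$$
Since $h\le2r\omega^{1/4}$, we have $N/(2\nu h)\ge\omega^{3/4}/4$. Hence $G\ge\omega^{3/4}/8\ge4\omega^{1/2}$ and $N/4\le n\le N/2$.

Choose disjoint $U,V$ of size $n$, and label the elements of $V$ by $(b,g,u,x)\in[m]\times[G]\times[r]\times[h]$. We call $b$ the layer. The $rh$ elements with a given $(b,g)$ form a group.

For each pair $(i,b)\in U\times[m]$, draw a label $z_{ib}\in[G]$, a sign $\varepsilon_{ib}\in\{\pm1\}$, and positions $\xi_{ib1},\dots,\xi_{ibr}\in[h]$. All draws are uniform and independent. Define the $U\times V$ matrix
$$
B^0_{i,(b,g,u,x)}=\varepsilon_{ib}\,\mathbf 1\{g=z_{ib},\ x=\xi_{ibu}\}.
$$
Its rows $y_i$ are independent and identically distributed, and each has $\nu$ nonzero entries. A given entry is nonzero with probability $1/(Gh)=\nu/n$.

*Step 2: pruning.* The matrix $\Gamma=Ey_iy_i^\intercal$ has diagonal entries $\nu/n$. Each of its rows has $(r-1)h$ further entries equal to $\nu/(nh)$, corresponding to the same group and a different $u$. All other entries vanish. Therefore
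$$
\|\Gamma\|\le\frac{r\nu}n,\qquad\|\Gamma\|_F^2=\frac{\nu^2}n\Big(1+\frac{r-1}h\Big)\le\frac{2\nu^2}n.
$$
It follows that
$$
E\|B^0B^{0\intercal}\|_F^2=n\nu^2+n(n-1)\|\Gamma\|_F^2\le3n\nu^2.
$$
Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Chapters 4 and 6) give, with independent uniform signs $\varepsilon_i'$,
$$
E\sup_{\|v\|\le1}\sum_i|\langle y_i,v\rangle|\le n\|\Gamma\|^{1/2}+2E\Big\|\sum_i\varepsilon'_iy_i\Big\|\le\sqrt{nr\nu}+2\sqrt{n\nu}\le3\sqrt{nr\nu}.
$$
Call a column heavy if it has more than $200\nu$ nonzero entries. Given that a particular entry is nonzero, the expected count in its column is at most $1+\nu\le2\nu$. The expected number of nonzero entries in heavy columns is thus at most $n\nu/100$.

Let $\mathcal G$ be the event that
$$
\|B^0B^{0\intercal}\|_F^2\le18n\nu^2,\qquad\sup_{\|v\|\le1}\sum_i|\langle y_i,v\rangle|\le18\sqrt{nr\nu},
$$
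and that heavy columns contain at most $n\nu/16$ nonzero entries. By Markov's inequality each requirement fails with probability at most $1/6$, so $P(\mathcal G)\ge1/2$.

On $\mathcal G$, form $B$ from $B^0$ by setting to zero the heavy columns and a set of at most $n/8$ rows supplied by Fact 1, chosen by a fixed rule. Zeroing rows or columns does not increase any singular value. Hence
$$
\|B\|\le36\sqrt{8r\nu}\le102\,r\sqrt m,\qquad\|B^\intercal B\|_F^2\le18n\nu^2.\tag{5}
$$
Call $(i,b)$ intact if at least half of its $r$ entries survive. Deleting rows spoils at most $nm/8$ pairs. Deleting columns spoils at most $(n\nu/16)/(r/2)=nm/8$ pairs. So at least $3nm/4$ pairs are intact.

Let $\boldsymbol\Sigma$ equal the identity except for the blocks $\boldsymbol\Sigma_{UV}=aB$ and $\boldsymbol\Sigma_{VU}=aB^\intercal$. The prior is the law of $\boldsymbol\Sigma$ given $\mathcal G$. Property (i) follows from the construction, (4) and (5).

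*Step 3: an accurate estimator recovers the labels.* By conditioning on any external randomness, we may assume that $\widetilde{\boldsymbol\Sigma}$ is a function of $\boldsymbol X$. Let $\Pi$ be the $n\times mG$ matrix whose orthonormal columns are the group indicators divided by $\sqrt{rh}$. Set
$$
Z=\sqrt{h/r}\;B\Pi,\qquad\widetilde Z=a^{-1}\sqrt{h/r}\;\widetilde{\boldsymbol\Sigma}_{UV}\Pi.
$$
The entry $Z_{i,(b,g)}$ is $1/r$ times the sum of row $i$ of $B$ over the group $(b,g)$. It vanishes unless $g=z_{ib}$. For an intact pair, its absolute value at $g=z_{ib}$ is at least $1/2$. Since $\widetilde Z-Z$ has rank at most $mG$,
$$
\|\widetilde Z-Z\|_F^2\le mG\,\frac{h}{ra^2}\,\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|^2=\frac n{a^2r^2}\,\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|^2.\tag{6}
$$

Let $\widetilde z_{ib}$ maximize $|\widetilde Z_{i,(b,g)}|$ over $g$. Suppose that an intact pair is mislabeled, and put $t=|\widetilde Z_{i,(b,z_{ib})}|$. That pair contributes at least $t^2+(|Z_{i,(b,z_{ib})}|-t)^2\ge1/8$ to the left side of (6). On the event in (ii), the right side is at most $nm/36$, so fewer than $nm/4$ intact pairs are mislabeled. That event therefore implies
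$$
\mathcal E=\{\widetilde z_{ib}=z_{ib}\text{ for at least }nm/2\text{ pairs }(i,b)\}.
$$

For (iii), let $\widetilde z_{ib}$ instead be the group containing a largest $|\widetilde\sigma_{ij}|$ among the columns $j$ of layer $b$. For a mislabeled intact pair, some zero entry has an estimate at least as large in absolute value as the estimate of the entry $\pm a$. The two absolute errors then sum to at least $a$, and their squares sum to at least $a^2/2$. Since $N\le4n$, each event in (iii) allows at most $nm/4$ mislabeled intact pairs. So it too implies $\mathcal E$.

*Step 4: the sample cannot recover the labels.* Let $P_{\boldsymbol\Sigma}$ denote the law of the sample, and define
$$
\mathcal L(z,\boldsymbol X)=E_{\varepsilon,\xi}\Big[\mathbf 1_{\mathcal G}\,\frac{dP_{\boldsymbol\Sigma}}{dP_I}(\boldsymbol X)\Big].
$$
Let $P_0$ be the law under which $z$ is uniform and $\boldsymbol X\sim P_I$ is independent of $z$. Because $\mathcal E$ depends only on $(z,\boldsymbol X)$, its probability under the prior is
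$$
\frac{E_0[\mathcal L\,\mathbf 1_{\mathcal E}]}{P(\mathcal G)}\le2\,(E_0\mathcal L^2)^{1/2}\,P_0(\mathcal E)^{1/2}.\tag{7}
$$
Under $P_0$ the number of correct labels is binomial with parameters $nm$ and $1/G$. Hence
$$
P_0(\mathcal E)\le2^{nm}G^{-nm/2}\le\omega^{-nm/4}.\tag{8}
$$

To bound $E_0\mathcal L^2$, take two draws with the same $z$ and independent signs and positions. Suppose that both satisfy $\mathcal G$, and mark the second by a prime. Since $\boldsymbol\Sigma^{-1}+\boldsymbol\Sigma'^{-1}-I$ is positive definite, Gaussian integration gives
$$
\int\frac{dP_{\boldsymbol\Sigma}}{dP_I}\frac{dP_{\boldsymbol\Sigma'}}{dP_I}\,dP_I=\det\{I-(\boldsymbol\Sigma-I)(\boldsymbol\Sigma'-I)\}^{-T/2}=\det(I-Q)^{-T},\qquad Q=a^2BB'^\intercal.
$$
Here $\|Q\|\le1/16$ and $|\operatorname{tr}Q^j|\le\|Q\|_F^2\|Q\|^{j-2}$ for $j\ge2$. The power series of the logarithm yields
$$
-\log\det(I-Q)\le\operatorname{tr}Q+\|Q\|_F^2.
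$$
By the Cauchy–Schwarz inequality, (5) and (4),
$$
T\|Q\|_F^2=Ta^4\operatorname{tr}(B^\intercal BB'^\intercal B')\le18\,nm\,(Ta^2)(a^2r^2m)\le\frac{nm\log\omega}{16}.
$$
Moreover $\operatorname{tr}Q\le a^2O$, where $O=\#\{(i,b,u):\xi_{ibu}=\xi'_{ibu}\}$.

Having applied these bounds, we drop the two indicators of $\mathcal G$. Then $O$ is binomial with parameters $n\nu$ and $1/h$. Since $e^{Ta^2}\le\omega^{1/4}\le h/r$,
$$
Ee^{Ta^2O}\le\exp\big(n\nu e^{Ta^2}/h\big)\le e^{nm}\le\omega^{nm/16}.
$$
Thus $E_0\mathcal L^2\le\omega^{nm/8}$. With (7) and (8), the probability of $\mathcal E$ is at most $2\omega^{-nm/16}\le2\omega^{-mN/64}$. This proves (ii) and (iii). □

***Proof of Theorem 1.*** We first fix constants that are also used in Sections A.4 and A.5. Let $\omega=N^{\delta/2}$. Let $\gamma=1$ if $q>0$ and $\gamma=1/(400\kappa)$ if $q=0$, so that $k\le\gamma d_k$ in both cases. Choose $\epsilon>0$, depending only on $q$ and $\delta$, with
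$$
\epsilon\sqrt\kappa\le\frac1{408},\qquad400\,\kappa\gamma\epsilon^q\le1.\tag{9}
$$
By Assumption 2(c) and $\kappa\ge2/\delta$, Proposition 1 applies whenever
$$
mr^2\le\kappa N^{1-\delta},\qquad a\le\epsilon\tau,\qquad ar\sqrt m\le\epsilon\sqrt\kappa.\tag{10}
$$
Its probability bound is then at most $2N^{-2mN/\kappa}$.

Now take
$$
m=\kappa k,\qquad r=\lfloor\gamma d_k/k\rfloor,\qquad a=\epsilon\lambda_k\min\{1,\psi_k^{-1}\}.
$$
The quantity $ar\sqrt m$ lies between $\tfrac12\gamma\epsilon\sqrt\kappa\min\{1,\psi_k\}$ and twice that value. Together with Assumption 2(a), this verifies (10). Also $200mr\,a^q\le200\kappa\gamma\epsilon^qc_0\le c_0$, so the prior is supported on $\mathcal U(q,c_0)$.

Call an error of at most $ar\sqrt m/6$ a success. For each fixed value $w$, the estimator $\widetilde{\boldsymbol\Sigma}(\boldsymbol X,w)$ succeeds with probability at most $p_0=2N^{-2kN}$. However $W$ is generated, $\widetilde{\boldsymbol\Sigma}(\boldsymbol X,W)$ can succeed only if one of these at most $N^{kN}$ estimators does. Its success probability under the prior is therefore at most $2N^{-kN}$, which proves the first claim.

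For the second claim, let $p$ be the success probability. Redraw $W$ from its conditional law given $\boldsymbol X$ alone. The result is a randomized function of the sample, so it succeeds with probability at most $p_0$. The Kullback–Leibler divergence of the original joint law from the modified one is the conditional mutual information. The data processing inequality therefore gives
$$
p\log(1/p_0)-\log2\le kN\log N,
$$
and hence $p\le2/3$. □

### A.2 Proof of Theorem 2

We need one lemma for the bias of thresholding and one for its fluctuation. They rest on the following results.

**Fact 2** (Kyng et al. (2020)). *Let $\zeta_e$ be finitely many independent real random variables with finite support, and let $u_e$ be fixed vectors. Some outcome satisfies*
$$
\Big\|\sum_e(\zeta_e-E\zeta_e)u_eu_e^\intercal\Big\|\le4\Big\|\sum_e\operatorname{Var}(\zeta_e)(u_eu_e^\intercal)^2\Big\|^{1/2}.
$$

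**Fact 3** (Tropp (2015), Theorem 4.1.1). *An $N\times N$ matrix $\Xi$ with centered, jointly Gaussian entries satisfies $E\|\Xi\|\le\sqrt{2v\log(2N)}$, where $v=\max\{\|E\Xi\Xi^\intercal\|,\|E\Xi^\intercal\Xi\|\}$.*

**Lemma 1.** *Let $D$ be symmetric with zero diagonal, and suppose that $\sum_j\min\{|D_{ij}|,1\}\le\mu$ for all $i$. There is a symmetric $W$ with $W_{ij}\in\{\lfloor D_{ij}\rfloor,\lceil D_{ij}\rceil\}$, at most $10\mu$ nonzero entries per row, and $\|W-D\|\le16\sqrt\mu$.*

***Proof.*** If $\mu<1$, take $W=0$, since $\|D\|\le\mu\le\sqrt\mu$. Suppose that $\mu\ge1$. Let $f_{ij}$ be the fractional part of $|D_{ij}|$, so that $\sum_jf_{ij}\le\mu$. For $i<j$ with $f_{ij}>0$, let $\zeta_{ij}=\zeta_{ji}$ be independent Bernoulli variables with means $f_{ij}$, and let $u_{ij}=e_i+\operatorname{sgn}(D_{ij})e_j$, where $e_i$ is the $i$-th coordinate vector. Put $\zeta_{ij}=0$ when $f_{ij}=0$.

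The matrix $\sum f_{ij}u_{ij}u_{ij}^\intercal$ has absolute row sums at most $2\mu$, and $(u_{ij}u_{ij}^\intercal)^2=2u_{ij}u_{ij}^\intercal$. By Fact 2, for some outcome the matrix $Q=\sum(\zeta_{ij}-f_{ij})u_{ij}u_{ij}^\intercal$ has norm at most $8\sqrt\mu$.

Define $W_{ij}=\operatorname{sgn}(D_{ij})(\lfloor|D_{ij}|\rfloor+\zeta_{ij})$. Then $W-D$ is the off-diagonal part of $Q$, so its norm is at most $16\sqrt\mu$. Furthermore $\sum_j\zeta_{ij}=\sum_jf_{ij}+Q_{ii}\le9\mu$, and at most $\mu$ entries in a row have $|D_{ij}|\ge1$. This bounds the number of nonzero entries. □

**Lemma 2.** *Let $\|\boldsymbol\Sigma\|\le2$. Let $H$ be a fixed symmetric zero-one matrix with unit diagonal and at most $d$ ones per row, where $d+\log N\le3T$. For every 1-Lipschitz function $\phi$,*
$$
E\big\|H\circ\{\phi(S)-E\phi(S)\}\big\|\le A\sqrt{\frac{d\log N}T}.
$$

***Proof.*** By uniform approximation we may assume that $\phi$ is smooth with $|\phi'|\le1$. We use the rotation argument of Maurey and Pisier (Pisier (1986)). Let $F(\boldsymbol X)=H\circ\phi(S)$, let $\boldsymbol Y$ be an independent copy of $\boldsymbol X$, and put $\boldsymbol X(\theta)=\boldsymbol X\sin\theta+\boldsymbol Y\cos\theta$. For every $\theta$, the pair consisting of $\boldsymbol X(\theta)$ and its derivative has the law of $(\boldsymbol X,\boldsymbol Y)$. Integrating the derivative of $F(\boldsymbol X(\theta))$ over $[0,\pi/2]$ gives
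$$
E\|F(\boldsymbol X)-EF(\boldsymbol X)\|\le E\|F(\boldsymbol X)-F(\boldsymbol Y)\|\le\frac\pi2E\|\Xi+\Xi^\intercal\|\le\pi E\|\Xi\|,
$$
where $\Xi=M\circ T^{-1}\sum_t\boldsymbol X_t\boldsymbol Y_t^\intercal$ and $M=H\circ\phi'(S)$.

Given $\boldsymbol X$, the matrix $\Xi$ is centered Gaussian. With $M_j=\operatorname{diag}(M_{1j},\dots,M_{Nj})$,
$$
E[\Xi\Xi^\intercal\mid\boldsymbol X]=\frac1T\sum_j\sigma_{jj}M_jSM_j,\qquad E[\Xi^\intercal\Xi\mid\boldsymbol X]=\frac1T\sum_jS_{jj}M_j\boldsymbol\Sigma M_j.
$$
Let $\Lambda$ be the maximum over $j$ of the norm of the principal submatrix of $S$ indexed by $\{i:H_{ij}=1\}$. We have $S_{jj}\le\Lambda$ and $\sum_jM_j^2\preceq dI$. Both displayed matrices therefore have norm at most $2d\Lambda/T$, and Fact 3 gives
$$
E\|\Xi\|\le2\sqrt{d\log(2N)/T}\;E\sqrt\Lambda.
$$
The norm of a standard Gaussian matrix with $T$ rows and at most $d$ columns exceeds $\sqrt T+\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek (2001)). A union bound over $j$, together with $d+\log N\le3T$, gives $E\sqrt\Lambda\le A$. □

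***Proof of Theorem 2.*** *Part (i).* Here $\lambda_k=\tau$ and $d_k=c_0\tau^{-q}\ge k$, so $\tau\le\sqrt{d_k}\,\tau\le\psi_k\le1$.

Bernstein's inequality gives $P(|S_{ij}-\sigma_{ij}|>x)\le2\exp\{-T\min(x^2,x)/A\}$ with an absolute constant. Since $\tau\le1$, for a large enough $A_1$ we obtain
$$
P(|S_{ij}-\sigma_{ij}|>\lambda/2)\le2N^{-4},\qquad E\max_{i,j}|S_{ij}-\sigma_{ij}|\le A\tau.\tag{11}
$$
Let $H_{ij}=1$ if $i=j$ or $|\sigma_{ij}|>\lambda/2$, and $H_{ij}=0$ otherwise. Since $\lambda/2\ge\tau$, each row of $H$ has at most $2d_k$ ones. With $D=\boldsymbol\Sigma-H\circ Es_\lambda(S)$,
$$
s_\lambda(S)+\eta W-\boldsymbol\Sigma=(J-H)\circ s_\lambda(S)+H\circ\{s_\lambda(S)-Es_\lambda(S)\}+(\eta W-D).\tag{12}
$$

For the first term, $H_{ij}=0$ implies $|s_\lambda(S_{ij})|\le|S_{ij}-\sigma_{ij}|\,\mathbf 1\{|S_{ij}-\sigma_{ij}|>\lambda/2\}$. Since $\operatorname{Var}(S_{ij})\le8/T$, the Cauchy–Schwarz inequality and (11) give
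$$
E\sum_{i,j}(1-H_{ij})|s_\lambda(S_{ij})|\le\frac4{\sqrt T}\le4\tau.\tag{13}
$$

For the second term, $d_k\tau^2\le1$ implies $2d_k+\log N\le3T$. Lemma 2 bounds its expected norm by $A\sqrt{d_k}\,\tau\le A\psi_k$.

For the third term, $D_{ij}=E\{S_{ij}-s_\lambda(S_{ij})\}$ when $H_{ij}=1$, and $D_{ij}=\sigma_{ij}$ otherwise. Thus $|D_{ii}|\le\lambda$, and $|D_{ij}|\le2\min\{|\sigma_{ij}|,\lambda/2\}$ for $i\ne j$. By (2),
$$
\sum_{j\ne i}|D_{ij}|\le\frac{\lambda d_k}{1-q}=\frac{\eta k}{10}.
$$
Apply Lemma 1 to the off-diagonal part of $D/\eta$ with $\mu=k/10$. The resulting $W$ has at most $k$ nonzero entries per row, and
$$
\|\eta W-D\|\le\lambda+16\eta\sqrt{k/10}\le A\psi_k.
$$
Adding the three bounds proves the risk inequality.

It remains to check the signs. Since $|D_{ij}|\le\lambda<\eta$, we have $W_{ij}\in\{0,\operatorname{sgn}D_{ij}\}$. Given the $i$-th return series, $S_{ij}$ is symmetrically distributed about $\sigma_{ij}S_{ii}/\sigma_{ii}$. The function $x-s_\lambda(x)$ is odd and nondecreasing. Hence $D_{ij}$ is zero or has the sign of $\sigma_{ij}$, as required.

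*Part (ii).* Here $q>0$, $d_k=k$ and $\psi_k=\sqrt k\,\lambda_k$. By (2),
$$
\sum_{j\ne i}\min\{|\sigma_{ij}|/\eta,1\}\le\frac{c_0\eta^{-q}}{1-q}=\frac k{10}.
$$
Apply Lemma 1 to the off-diagonal part of $\boldsymbol\Sigma/\eta$, and put $W_{ii}=\lfloor\sigma_{ii}/\eta\rfloor$. Then $\|\eta W-\boldsymbol\Sigma\|\le\eta+16\eta\sqrt{k/10}\le A\psi_k$. Finally, $c_0\ge1$ and $k\le N$ give $|W_{ij}|\le1+2/\eta\le3N^{1/q}$. □

### A.3 Proof of Corollary 1

***Proof.*** The lower bound follows from Theorem 1. For the upper bound, a row of a network in Theorem 2 is specified by at most $k$ locations and $k+1$ integers bounded by a fixed power of $N$. The network is therefore a dataset of size at most $A_2k$, where $A_2\ge1$ depends only on $q$. When $k=1$, the construction gives $W=0$.

Use the network for $k'=\max\{1,\lfloor k/A_2\rfloor\}$, which has size at most $k$. Since $k/(2A_2)\le k'\le k$, definition (1) gives
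$$
d_{k'}\le d_k,\qquad\lambda_{k'}\le A\lambda_k,\qquad\psi_{k'}\le A\psi_k.\tag{14}
$$
If $\psi_{k'}\le1$, apply Theorem 2. Otherwise use the estimator $I$, whose error is at most 1. In both cases the risk is at most $A\min\{1,\psi_k\}$. □

### A.4 Proof of Theorem 3

***Proof.*** *Upper bound.* Suppose first that $\lambda_k=\tau$. With $H$ as in Section A.2, put $\Delta=H\circ s_\lambda(S)-\boldsymbol\Sigma$ and $\zeta=2+2\max_{i,j}|S_{ij}-\sigma_{ij}|/\lambda$. Then $|\Delta_{ii}|\le\zeta\lambda/2$, and $|\Delta_{ij}|\le\zeta\min\{|\sigma_{ij}|,\lambda/2\}$ for $i\ne j$. By (2),
$$
\|\Delta\|_\infty\le A\zeta d_k\tau,\qquad N^{-1}\|\Delta\|_F^2\le\|\Delta\|_\infty\max_{i,j}|\Delta_{ij}|\le A\zeta^2d_k\tau^2.
$$
The bounds (11) and (13) do not require $\psi_k\le1$. They give
$$
E\|s_\lambda(S)-\boldsymbol\Sigma\|_\infty\le Ad_k\tau,\qquad N^{-1/2}E\|s_\lambda(S)-\boldsymbol\Sigma\|_F\le A\sqrt{d_k}\,\tau.\tag{15}
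$$
The first inequality also bounds the operator-norm risk, because the error is symmetric.

Suppose next that $\lambda_k<\tau$, so that $d_k=k$. Keep every covariance determined by the lists and set the others to zero. Covariances and correlations differ by at most a factor of 2. If an unlisted entry had $|\sigma_{ij}|>4\lambda_k$, it and the $k$ listed entries of row $i$ would all exceed $\lambda_k$ in absolute value. This contradicts $c_0\lambda_k^{-q}=k$. By (2) with $x=4\lambda_k$, the error is at most $Ad_k\lambda_k$. In either case, the estimator $I$ supplies the alternative bound 1.

*Lower bound.* Apply Proposition 1 with
$$
m=\kappa,\qquad r=\lfloor\gamma d_k\rfloor,\qquad a=\epsilon\min\{\lambda_k,1/d_k\}.
$$
Condition (10) holds because $d_k^2\le N^{1-\delta}$.

Since $k\le d_k\le\sqrt N$, we have $n\ge k+1$. Partition each of $U$ and $V$ into fixed sets of between $k+1$ and $2k+1$ elements. Let $C_{ij}=a$ if $i\ne j$ belong to the same set, and $C_{ij}=0$ otherwise. Then $\|C\|\le2ka\le2\epsilon\le1/4$. For $\boldsymbol\Sigma$ in the support of the prior, put
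$$
\boldsymbol\Sigma^*=\tfrac12(\boldsymbol\Sigma+I)+C.
$$
This is a correlation matrix with eigenvalues in $[1/2,2]$. Each row has at most $200\kappa r+2k\le202\kappa\gamma d_k$ nonzero off-diagonal entries, all of size at most $a$. By (9), $\boldsymbol\Sigma^*\in\mathcal U(q,c_0)$.

Every row in $U\cup V$ has at least $k$ fixed entries equal to $a$, while its random entries have size at most $a/2$. The remaining rows are fixed. The lists of largest correlations are therefore the same for all $\boldsymbol\Sigma^*$, and on this family any estimator $\widetilde{\boldsymbol\Sigma}^*$ is a function of the sample alone.

A sample from $N(\boldsymbol0,\boldsymbol\Sigma^*)$ can be generated as $\boldsymbol X_t/\sqrt2+\boldsymbol Y_t$, with independent $\boldsymbol Y_t\sim N(\boldsymbol0,I/2+C)$. Thus $2(\widetilde{\boldsymbol\Sigma}^*-C)-I$ is a randomized estimator of $\boldsymbol\Sigma$ with exactly twice the error. By Proposition 1(ii), with probability at least $1-2N^{-2N}$,
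$$
\|\widetilde{\boldsymbol\Sigma}^*-\boldsymbol\Sigma^*\|>\frac{ar\sqrt\kappa}{12}\ge A^{-1}\min\{1,d_k\lambda_k\}.
$$
This proves the first claim. The second follows from Corollary 1. □

### A.5 Proof of Theorem 4

***Proof.*** For the lower bounds, take $r=1$, $m=\kappa\lfloor\gamma d_k\rfloor$ and $a=\epsilon\lambda_k$. Condition (10) holds because $d_k\le d_k^2/k\le N^{1-\delta}$ and $d_k\lambda_k^2\le1$. By (9), the prior is supported on $\mathcal U(q,c_0)$.

Since $m\ge\kappa k$, each event in Proposition 1(iii) has probability at most $2N^{-2kN}$ for a fixed value of $W$. The union bound of Section A.1 gives
$$
\mathcal R_\infty(k)\ge\frac{am}8\ge A^{-1}d_k\lambda_k,\qquad\mathcal R_F(k)\ge\frac{a\sqrt m}{12}\ge A^{-1}\sqrt{d_k}\,\lambda_k.
$$

When $\lambda_k=\tau$, the upper bounds are (15). When $\lambda_k<\tau$, round the diagonal and all entries with $|\sigma_{ij}|>\lambda_k$ toward zero to multiples of $\lambda_k$, and set the other entries to zero. The error in each entry is at most $\min\{|\sigma_{ij}|,\lambda_k\}$. By (2), the two losses are at most $Ad_k\lambda_k$ and $A\sqrt{d_k}\,\lambda_k$.

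The rounded matrix is $\lambda_k$ times an integer matrix with at most $k$ nonzero off-diagonal entries per row, all bounded by $2N^{1/q}$. It is therefore a dataset of size at most $A_2k$. Carrying out the preceding paragraph with $k'$ in place of $k$, and using (14), gives the stated bounds with a dataset of size $k$. □
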